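# On the Equilibrium of the Electoral College Game with Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two candidates divide fixed budgets among states with different weights and biases, and each maximizes the probability of winning. Morales and Thraves modelled the votes by independent Dirichlet distributions and found numerically that Electoral College equilibria become mixed when voter noise is small. We solve this game asymptotically as the number $n$ of states grows, with budgets proportional to $n$ and with weights and biases in a compact range. The solution holds at every fixed positive noise level, for continuously distributed biases and all but countably many budget levels.

The equilibrium winning probability is $\Phi(m/\sigma)+o(1)$. Here $m$ is the value of the separable game for the expected margin, and $\sigma^2$ is the variance of that margin minus a correction given by the shadow prices of the budgets. We construct asymptotically optimal strategies. When the winning probability has a limit other than $0$, $1/2$ or $1$, every equilibrium has asymptotically the effort distributions of the separable game, on average over the states. These results follow from a theorem for general noisy contests under a uniqueness condition, which we verify for the Dirichlet model by total positivity.

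Finally, in unbiased states and outside countably many budget levels, a relative budget advantage $\delta/\sqrt n$ wins the Electoral College with probability at most $\Phi(\sqrt3\,\delta)+o(1)$, whatever the noise level. Under the popular vote, the limiting probability tends to one as the noise vanishes.

## 1. Introduction

### 1.1. Motivation

A presidential candidate wants to win, and the size of the victory matters much less. Yet most tractable campaign models maximize expected votes, because that objective is a sum over states. The probability of winning couples all the states, and it is sensitive to the risk that the candidates create by randomizing.

Morales and Thraves (2020) studied the probability of winning in a model with regional biases and voter noise, under two rules:

- **MS** (*Majority System*): the national popular vote decides.
- **EC** (*Electoral College*): each state gives its whole weight to its local winner, and the weights are added.

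Under EC, their computations give pure equilibria when noise is large and increasingly complicated mixed equilibria when it is small. They also observe that reducing the noise makes the winner predictable under MS but not under EC. For general EC instances they prove that a mixed equilibrium exists, without describing it. This leaves the central question open: **what is the equilibrium of the Electoral College game, and with what probability does each candidate win?**

We answer this question for countries with many states, none of them dominant. A central limit theorem alone does not do so. In a close race the outcome is decided on the scale $\sqrt n$, and three effects appear on that scale:

- Independent random efforts miss the budget by order $\sqrt n$.
- The underdog may be able to raise the variance without lowering the expected margin.
- The favorite may be able to reduce the variance in the same way.

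An optimal strategy has to deal with the budget and with the opponent's control of the variance.

### 1.2. Contributions and Structure of the Paper

Throughout, states are independent, their characteristics lie in a compact set, and budgets grow in proportion to $n$. The results are asymptotic and give no rate of convergence.

1. **Value and strategies.** For general noisy contests that satisfy a uniqueness condition, we determine the value and construct asymptotically optimal strategies (Theorem 1). The favorite makes variance costly for the opponent. The underdog tosses one coin to choose between two nationwide plans.
2. **All equilibria.** Under the same condition, in a race that is close but not even, all equilibria have asymptotically the effort distributions of the expected-margin game (Theorem 2). This is an equivalence of the two objectives in mixed strategies.
3. **The Dirichlet model.** We show that a one-state EC contest can have several equilibria only when one candidate abandons the state (Theorem 3). The uniqueness condition then holds at every noise level, for continuously distributed biases and all but countably many budget levels (Theorem 4).
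4. **MS versus EC.** For unbiased states and a small budget advantage, we prove the contrast in predictability that Morales and Thraves observed (Theorem 5).

Section 2 reviews earlier work and Section 3 gives the general results. Sections 4 and 5 treat MS and EC, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Allocation games with additive payoffs go back to Borel (1921) and Friedman (1958). If budgets need only hold in expectation, Lagrange multipliers split such a game into one contest per battlefield. This idea is standard for General Lotto games (Kovenock and Roberson 2021), and we use it. Vu and Loiseau (2021) obtain approximate equilibria with biases by drawing efforts independently and rescaling them. That is accurate enough for an additive payoff, whereas we need an error of $o(\sqrt n)$ in the margin. Algorithms for additive payoffs are given by Ahmadinejad et al. (2019) and, for noisy electoral contests, by Valles and Beaglehole (2024).

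Less is known about the probability of winning. Lake (1979), Snyder (1989) and Duffy and Matros (2015) study pure equilibria with lottery-type contests. Kuang, Lu and Zhu (2026) prove existence and uniqueness of a pure equilibrium for equal weights when winning odds are concave in effort. They also show that a pure equilibrium can fail to exist with unequal weights. Klumpp and Polborn (2006) and Kuang and Lu (2026) analyze mixed equilibria with costly effort on identical battlefields, where effort is spread evenly and only its total is random. For deterministic battlefields, Weinstein (2012) studies payoffs with unequal budgets, and Behnezhad et al. (2018) give approximation algorithms. Our setting combines unequal weights, biases, nonconcave contests and mixing across states.

The closest antecedent of our formula is Strömberg (2008). He uses a Gaussian approximation to characterize interior pure equilibria, and identifies the trailing candidate's incentive to seek variance. We treat independent states, but allow mixed strategies and all global deviations in the original game. The relation between expected plurality and probability of victory has also been studied in voting theory, where Patty (2002) shows that asymptotic equivalence can fail.

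Our one-state analysis follows the use of variation-diminishing kernels in games by Karlin (1959). Ewerhart (2015) uses analyticity to restrict equilibrium supports in contests, and Ewerhart (2021) uses variation diminution to prove uniqueness in the Hirshleifer contest. We adapt these methods to the Beta kernel with head starts.

## 3. Large Elections

### 3.1. The Game

Each state has a type $t$ in a compact metric space $T$. If candidates $A$ and $B$ invest efforts $x,y\ge0$ there, the state returns a random margin $Z\in[-1,1]$ for $A$, whose law depends measurably on $(t,x,y)$. Margins in different states are independent given the efforts. Write $u_t(x,y)=\mathbb E Z$. We assume:

**(R)** The mean and variance of $Z$ are continuous in $(t,x,y)$, and the variance is positive. The mean is strictly increasing in $x$ and strictly decreasing in $y$.

We consider a sequence of elections with $n\to\infty$ and usually omit the index $n$. The empirical distribution of the types $t_1,\dots,t_n$ converges weakly to a distribution $\pi$. Allocations satisfy $\sum_i x_i\le K_A$ and $\sum_i y_i\le K_B$, where
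$$K_A/n\to D_A>0,\qquad K_B/n\to D_B>0 .$$
Candidate $A$ wins if $\sum_i Z_i>q$ and loses if $\sum_i Z_i<q$, with any rule for ties. The quota $q$ may depend on $n$ arbitrarily, and $q=0$ is majority rule. Mixed strategies must respect the budget with probability one.

In the **Dirichlet model**, a type is $(w,\alpha,\beta,\gamma)$, and $T$ is a compact subset of $(0,1]\times(0,\infty)^2\times[0,\infty)$. The coordinates are the weight, the two biases and the abstention parameter. The shares of $A$, of $B$ and of abstention are
$$(S^A,S^B,S^C)\sim\mathrm{Dir}\big(k(\alpha+x),\,k(\beta+y),\,k\gamma\big),$$
where $k>0$ is fixed, and larger $k$ means less noise. The margin is $Z=w(S^A-S^B)$ under MS and $Z=w\,\mathrm{sign}(S^A-S^B)$ under EC. Both satisfy (R).

With $q=0$ and $K_A=K_B=K$, this is the game of Morales and Thraves. Their unit budget is obtained by dividing the efforts and $\alpha,\beta,\gamma$ by $K$ and multiplying $k$ by $K$. Additional effort never hurts in this model, so it does not matter whether the budget must be exhausted.

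### 3.2. The Expected-Margin Game

In the **expected-margin (EM) game**, $A$ chooses distributions $\mu=(\mu_1,\dots,\mu_n)$ on $[0,\infty)$ whose means sum to at most $K_A$. Candidate $B$ chooses $\nu$ in the same way, with budget $K_B$. The payoff to $A$ is
$$U(\mu,\nu)=\sum_i u_{t_i}(\mu_i,\nu_i).$$
A distribution used as an argument denotes integration, and we identify an allocation with its profile of point masses.

For prices $\lambda,\eta>0$, the **priced contest** $P_t(\lambda,\eta)$ is the one-state zero-sum game with payoff
$$u_t(x,y)-\lambda x+\eta y .$$
Efforts $x>2/\lambda$ and $y>2/\eta$ are strictly dominated by zero. The contest therefore has a value $c_t(\lambda,\eta)$, which is continuous in $(t,\lambda,\eta)$. Put
$$\Psi(\lambda,\eta)=\int c_t(\lambda,\eta)\,d\pi(t)+\lambda D_A-\eta D_B .$$

**Definition 1.** The data $(\pi,D_A,D_B)$ are *nondegenerate* if:

- **(N1)** $\Psi$ has exactly one saddle point $(\lambda^*,\eta^*)$ in $(0,\infty)^2$, minimizing in $\lambda$ and maximizing in $\eta$.
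- **(N2)** For $\pi$-almost every $t$, the contest $P_t(\lambda^*,\eta^*)$ has exactly one equilibrium, which may be mixed.

A *perturbed* EM game has state payoffs $u_{t_i}+h_i$ and budgets $K_A+o(n)$ and $K_B+o(n)$, where the $h_i$ are continuous and $\max_i\sup|h_i|\to0$. This includes the EM game itself. We measure weak convergence by
$$d(\mu_i,\mu_i')=\sup_\psi\int\psi\,d(\mu_i-\mu_i'),$$
where the supremum is over 1-Lipschitz functions with $|\psi|\le1$.

**Lemma 1.** *Assume (R). Perturbed EM games have equilibria. There is a constant $C$ such that, for any sequence of such games and all large $n$, every equilibrium $(\mu,\nu)$ and its Lagrange multipliers $\lambda,\eta$ satisfy the following.*

*(i) Both budgets are exhausted, $\lambda,\eta\in[1/C,C]$, and all efforts lie in $[0,C]$. Each $(\mu_i,\nu_i)$ is an equilibrium of $P_{t_i}(\lambda,\eta)$ with $h_i$ added to the payoff.*

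*(ii) Every limit point of $(\lambda,\eta)$ is a saddle point of $\Psi$.*

*(iii) If the data are nondegenerate, then $(\lambda,\eta)\to(\lambda^*,\eta^*)$. Moreover, equilibria $(\mu,\nu)$ and $(\mu',\nu')$ of any two such sequences on the same states satisfy*
$$\frac1n\sum_i\big[d(\mu_i,\mu_i')+d(\nu_i,\nu_i')\big]\to0 .$$

*Proof.* See Appendix A. ∎

### 3.3. The Value of the Election

From now on, fix an equilibrium $(\mu,\nu)$ of the unperturbed EM game, with value $m$ and prices $\lambda,\eta$. Let $X_i\sim\mu_i$ and $Y_i\sim\nu_i$ be independent, and let $Z_i$ be the resulting margin. Define
$$\sigma^2=\sum_i\Big[\operatorname{Var}Z_i-\lambda^2\operatorname{Var}X_i-\eta^2\operatorname{Var}Y_i\Big],\qquad z=\frac{m-q}{\sigma}.\tag{1}$$
We show below that $\sigma^2$ is of order $n$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (R) and nondegeneracy. Then $A$ has a mixed strategy that wins with probability at least $\Phi(z)-o(1)$ against every allocation of $B$. Candidate $B$ has a mixed strategy that holds every allocation of $A$ to at most $\Phi(z)+o(1)$.*

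*Proof.* See Appendix C. ∎

The subtracted terms in (1) come from the budgets. Part of the randomness of a state's result is due to how much was spent there. Total spending is fixed, so that part cancels nationally.

### 3.4. Optimal Strategies

Let $f_i(y)$ be the variance of $Z_i-\lambda X_i$ when $X_i\sim\mu_i$ and $B$ invests $y$. Let $g_i(x)$ be the variance of $Z_i+\eta Y_i$ when $Y_i\sim\nu_i$ and $A$ invests $x$. Put
$$F(\mathbf y)=\sum_i f_i(y_i),\qquad G(\mathbf x)=\sum_i g_i(x_i).$$
These measure the variance that each candidate can induce.

Call a family of functions $\varphi_i:[0,\infty)\to\mathbb R$ *admissible* if it is bounded, and equicontinuous on compact intervals, uniformly in $i$ and $n$. Write $\varphi(\mathbf y)=\sum_i\varphi_i(y_i)$. The next algorithm gives a strategy for $A$ that charges the opponent for increasing $\varphi$.

**Algorithm 1. Sampling an allocation for $A$, given $\varphi$.**

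1. Find $A$'s equilibrium profile $\tilde\mu$ in the EM game with payoff $U(\mu',\nu')-\varphi(\nu')/\sqrt n$.
2. Find $A$'s equilibrium profiles $\mu^\pm$ in the EM games with payoff $U$ and budgets $(K_A\pm n^{7/8},K_B)$.
3. Draw $\tilde X_i\sim\tilde\mu_i$ independently. Set $\Delta=K_A-\sum_i\tilde X_i$ and $s=\min\{1,|\Delta|n^{-7/8}\}$.
4. Independently in each state, with probability $s$, redraw the effort. Use $\mu_i^+$ if $\Delta\ge0$ and $\mu_i^-$ otherwise.
5. While total effort exceeds $K_A$, set a largest effort to zero.

Exchanging the roles of the candidates gives the algorithm for $B$.

**Proposition 1.** *Assume (R) and nondegeneracy. The families $(f_i)$ and $(g_i)$ are admissible, and $F(\nu)=G(\mu)=\sigma^2$. The quantities $\sigma^2/n$, $F(\mathbf y)/n$ and $G(\mathbf x)/n$ lie between two positive constants, uniformly over feasible allocations.*

*If $\varphi$ is admissible and $m-q=O(\sqrt n)$, then $A$'s strategy from Algorithm 1 satisfies, uniformly in feasible $\mathbf y$,*
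$$\mathbb P\Big(\sum_iZ_i>q\Big)\ge\Phi\left(\frac{m-q+[\varphi(\mathbf y)-\varphi(\nu)]/\sqrt n}{\sqrt{F(\mathbf y)}}\right)-o(1).\tag{2}$$
*Likewise, $B$'s strategy satisfies, uniformly in feasible $\mathbf x$,*
$$\mathbb P\Big(\sum_iZ_i\ge q\Big)\le\Phi\left(\frac{m-q-[\varphi(\mathbf x)-\varphi(\mu)]/\sqrt n}{\sqrt{G(\mathbf x)}}\right)+o(1).\tag{3}$$

*Proof.* See Appendix B. ∎

Suppose that $z\ge0$ is bounded, so that $A$ is the favorite. The strategies behind Theorem 1 are as follows.

- **The favorite** uses $\varphi_i=\dfrac{z\sqrt n}{2\sigma}f_i$. Any variance that the underdog adds then costs enough expected margin to cancel its benefit.
- **The underdog** uses $\varphi_i=\pm L\dfrac{\sqrt n}{\sigma}g_i$, with $L$ large and one fair coin choosing the sign for all states. If the favorite changes the variance appreciably, one side of the coin gives the underdog an almost sure win.

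The same strategies constrain every equilibrium. Call a sequence of mixed strategies *asymptotically optimal* if it has the guarantee in Theorem 1. Exact equilibrium strategies qualify.

**Theorem 2.** *Assume (R) and nondegeneracy, and let $z$ converge to a finite nonzero limit. For any asymptotically optimal strategies, let $\hat\mu_i$ and $\hat\nu_i$ be the laws of the efforts in state $i$. Then*
$$\frac1n\sum_i\big[d(\hat\mu_i,\mu_i)+d(\hat\nu_i,\nu_i)\big]\to0 .$$
*In particular, if $\liminf\frac1n\sum_i(\operatorname{Var}X_i+\operatorname{Var}Y_i)>0$, the election has no pure equilibrium for large $n$.*

*Proof.* See Appendix D. ∎

It remains to check nondegeneracy. Its first half needs no further assumption on the contests.

**Proposition 2.** *Assume (R), and fix $\pi$ and $\kappa>0$. Then (N1) holds at $(D_A,D_B)=(\kappa D,D)$ for all but countably many $D>0$.*

*Proof.* See Appendix E. ∎

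## 4. Majority System

Under MS, put $a=\alpha+x$ and $b=\beta+y$. Then
$$u_t(x,y)=w\Big(1-\frac{2b+\gamma}{a+b+\gamma}\Big)=w\Big(\frac{2a+\gamma}{a+b+\gamma}-1\Big).$$
This function does not depend on $k$. It is strictly concave in $x$ and strictly convex in $y$. In a priced contest, every mixed strategy therefore has a single best reply, so the equilibrium is unique and pure.

Thus (N2) always holds. By Proposition 2, Theorems 1 and 2 apply for every $\pi$ and $k$, outside a countable set of budget levels that does not depend on $k$. The correction in (1) vanishes, and the Dirichlet covariance formula gives
$$\sigma^2=\sum_i\operatorname{Var}Z_i\le\sum_i\frac{w_i^2}{1+k(\alpha_i+\beta_i)}.\tag{4}$$

## 5. Electoral College

### 5.1. Equilibrium

Under EC, the probability of carrying a state need not be concave in effort, and the priced contest can have a mixed equilibrium. Uniqueness nevertheless holds with one exception.

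**Theorem 3.** *Consider the Dirichlet model under EC, with any type, any $k>0$ and any positive prices. All optimal strategies of the priced contest have finite support. If one candidate has more than one optimal strategy, then the other candidate's only optimal strategy is zero effort. In that case the first candidate has exactly two pure best replies to it, one of which is zero.*

*Proof.* See Appendix F. ∎

The exception is a candidate who is exactly indifferent between ignoring an undefended state and attacking it. This requires a coincidence between the biases and the price, which leads to our main result for EC.

**Theorem 4.** *Consider the Dirichlet model under EC, with any $k>0$. Suppose that under $\pi$ each of $\alpha$ and $\beta$ has an atomless conditional law given the other coordinates. Fix $\kappa>0$. For all but countably many $D$, the data $(\pi,\kappa D,D)$ are nondegenerate, so Theorems 1 and 2 apply. In particular, in every equilibrium,*
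$$\mathbb P(A\text{ wins})=\Phi\left(\frac{m-q}{\sqrt{\sum_i\big[4w_i^2p_i(1-p_i)-\lambda^2\operatorname{Var}X_i-\eta^2\operatorname{Var}Y_i\big]}}\right)+o(1),$$
*where $p_i$ is the probability that $A$ carries state $i$ under $(\mu_i,\nu_i)$. Each $\mu_i$ and $\nu_i$ has finite support.*

*Proof.* See Appendix G. ∎

The hypothesis holds, for example, when $(\alpha,\beta)$ has a density given $(w,\gamma)$. The weights may take finitely many values, as rescaled electoral votes do.

### 5.2. Relationship between MS and EC

We now compare how the two systems reward a small advantage.

**Theorem 5.** *In the Dirichlet model, let $\alpha_i=\beta_i$ in every state. Let $q=0$, $K_B=nD$ and $K_A=nD(1+\delta/\sqrt n)$, with $\delta>0$. Fix $\pi$ and $k$, and let $v_n$ be $A$'s equilibrium winning probability. For all but countably many $D$:*

*(i) Under EC, $\ \limsup_n v_n\le\Phi(\sqrt3\,\delta)$.*

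*(ii) Under MS, $\ \liminf_n v_n\ge\Phi(c\,\delta\sqrt k)$, where $c>0$ does not depend on $k$ or $\delta$.*

*Proof.* See Appendix H. ∎

The bound in (i) does not involve $k$. As voters become predictable, the candidates' own randomization keeps the result uncertain.

To see that they do randomize, take identical states in Theorem 5 under EC. A pure equilibrium of the limiting priced contest would be $x=y=D$, and Appendix H gives $\lambda^*D\le w$. Moving to $3D/2$ would then gain at least $u_t(3D/2,D)-w/2$, which is positive for large $k$. For such $k$, and $D$ outside the exceptional set, Theorem 2 shows that large elections have no pure equilibrium.

## 6. Conclusions

Under the stated conditions, a large Electoral College game reduces to one contest per state and two national prices. These determine the winning probability and, in a close but uneven race, the effort distributions of every equilibrium. Optimal play for the probability of winning is obtained from vanishing perturbations of the expected-margin game, a budget correction, and one coin toss by the underdog.

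We have not treated dominant states, correlated national shocks, or noise that vanishes as $n$ grows. We also do not know whether the countable exceptional set in Theorem 4 is empty. A rate of convergence would show how well the formula applies to fifty states.

## References

Ahmadinejad, A., S. Dehghani, M. Hajiaghayi, B. Lucier, H. Mahini, S. Seddighin. 2019. From duels to battlefields: Computing equilibria of Blotto and other games. *Math. Oper. Res.* 44(4).

Behnezhad, S., A. Blum, M. Derakhshan, M. Hajiaghayi, M. Mahdian, C. Papadimitriou, R. Rivest, S. Seddighin, P. Stark. 2018. From battlefields to elections: Winning strategies of Blotto and auditing games. *Proc. SODA*.

Borel, E. 1921. La théorie du jeu et les équations intégrales à noyau symétrique. *C. R. Acad. Sci.* 173.

Duffy, J., A. Matros. 2015. Stochastic asymmetric Blotto games: Some new results. *Econom. Lett.* 134.

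Ewerhart, C. 2015. Mixed equilibria in Tullock contests. *Econom. Theory* 60.

Ewerhart, C. 2021. A typology of military conflict based on the Hirshleifer contest. Working Paper 400, University of Zurich.

Friedman, L. 1958. Game-theory models in the allocation of advertising expenditures. *Oper. Res.* 6(5).

Karlin, S. 1959. *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. II. Addison-Wesley.

Karlin, S. 1968. *Total Positivity*. Stanford University Press.

Klumpp, T., M. Polborn. 2006. Primaries and the New Hampshire effect. *J. Public Econom.* 90.

Kovenock, D., B. Roberson. 2021. Generalizations of the General Lotto and Colonel Blotto games. *Econom. Theory* 71.

Kuang, Z., J. Lu. 2026. Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.

Kuang, Z., J. Lu, Y. Zhu. 2026. Strategic prize allocation in team contests with pairwise battles: Equilibrium and optimal design. arXiv:2605.25349.

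Lake, M. 1979. A new campaign resource allocation model. In *Applied Game Theory*.

Morales, S., C. Thraves. 2020. On the resource allocation for political campaigns. arXiv:2012.02856.

Patty, J. 2002. Equivalence of objectives in two candidate elections. *Public Choice* 112.

Pólya, G., G. Szegő. 1976. *Problems and Theorems in Analysis II*. Springer.

Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* 8.

Snyder, J. 1989. Election goals and the allocation of campaign resources. *Econometrica* 57.

Strömberg, D. 2008. How the Electoral College influences campaigns and policy: The probability of being Florida. *Amer. Econom. Rev.* 98(3).

Valles, T., D. Beaglehole. 2024. Fast, optimal, and dynamic electoral campaign budgeting by a generalized Colonel Blotto game. arXiv:2406.15714.

Vu, D. Q., P. Loiseau. 2021. Colonel Blotto games with favoritism: Competitions with pre-allocations and asymmetric effectiveness. arXiv:2106.00617.

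Weinstein, J. 2012. Two notes on the Blotto game. *B.E. J. Theoret. Econom.* 12(1).

## Appendix A. Proof of Lemma 1

In this appendix, $K_A$ and $K_B$ denote the budgets of the perturbed game. The strategy sets are convex. They are weakly compact by Markov's inequality and lower semicontinuity of the mean. The payoff is affine and weakly continuous in each profile, so Sion's minimax theorem gives an equilibrium $(\mu,\nu)$.

**(i)** Against $\nu$, the best payoff of $A$ is a concave nondecreasing function of her budget. A Lagrange multiplier $\lambda\ge0$ is a supergradient of this function at $K_A$. Thus $\mu$ maximizes payoff minus $\lambda$ times expected spending, and the budget binds if $\lambda>0$. This maximization separates over the states. The same holds for $B$.

Put $R=2(D_A+D_B+1)$. For large $n$, some state has $\mathbb E(X_i+Y_i)\le R/2$, and hence $\mathbb P(X_i+Y_i\le R)\ge1/2$. Replacing $X_i$ by $X_i+1$ is not profitable at price $\lambda$, so
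$$\lambda\ge\tfrac12\min_{t\in T,\ x,y\le R}\big[u_t(x+1,y)-u_t(x,y)\big]-o(1).$$
The minimum is positive by (R). Therefore $\lambda$ is bounded away from zero and the budget binds. Comparison with zero effort gives $\lambda X_i\le3$ almost surely in every state. This bounds the efforts and gives $\lambda K_A\le3n$. The argument for $B$ is the same. We choose $C$ large enough that also $C\ge3/\lambda$ and $C\ge3/\eta$.

**(ii)** Let $\tilde c_i$ be the value of the perturbed priced contest, and put
$$\Psi_n(\lambda',\eta')=\frac1n\Big[\sum_i\tilde c_i(\lambda',\eta')+\lambda'K_A-\eta'K_B\Big].$$
Using $\mu_i$ at price $\lambda'$ shows that
$$\tilde c_i(\lambda',\eta)\ge\tilde c_i(\lambda,\eta)-(\lambda'-\lambda)\mathbb EX_i .$$
Summing gives $\Psi_n(\lambda',\eta)\ge\Psi_n(\lambda,\eta)$. Similarly, $\Psi_n(\lambda,\eta')\le\Psi_n(\lambda,\eta)$. Since $|\tilde c_i-c_{t_i}|\le\sup|h_i|$ and $c$ is jointly continuous, $\Psi_n\to\Psi$ uniformly on compact subsets of $(0,\infty)^2$. The saddle inequalities pass to the limit.

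**(iii)** The prices converge by (i), (ii) and (N1). Let $r_t$ be the payoff of $P_t(\lambda^*,\eta^*)$. Let $E_\varepsilon(t)$ be the set of pairs $(\mu',\nu')$ of distributions on $[0,C]$ such that
$$\max_{x\le C}r_t(x,\nu')-\min_{y\le C}r_t(\mu',y)\le\varepsilon ,$$
and let $\omega_\varepsilon(t)$ be its diameter in the metric $d+d$.

This condition is closed in $(\varepsilon,t,\mu',\nu')$, and the space of pairs is compact. Hence $\omega_\varepsilon$ is bounded and upper semicontinuous, and $\omega_\varepsilon\downarrow\omega_0$ as $\varepsilon\downarrow0$. The set $E_0(t)$ consists of the equilibria of $P_t(\lambda^*,\eta^*)$, so $\omega_0=0$ almost everywhere by (N2).

For fixed $\varepsilon>0$ and large $n$, both pairs for state $i$ lie in $E_\varepsilon(t_i)$, for every $i$. By the portmanteau theorem, the upper limit of their average distance is at most $\int\omega_\varepsilon\,d\pi$. Let $\varepsilon\downarrow0$. ∎

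## Appendix B. Proof of Proposition 1

**Variances.** Put $R_i=Z_i-\lambda X_i+\eta Y_i$. By Lemma 1(i), each candidate is indifferent among the efforts that she uses. Thus $\mathbb E[R_i\mid X_i]$ and $\mathbb E[R_i\mid Y_i]$ are almost surely constant. It follows that
$$\operatorname{Cov}(Z_i,X_i)=\lambda\operatorname{Var}X_i,\qquad\operatorname{Cov}(Z_i,Y_i)=-\eta\operatorname{Var}Y_i,$$
so $\sigma^2=\sum_i\operatorname{Var}R_i$. Conditioning on $Y_i$, or on $X_i$, gives $\sigma^2=F(\nu)=G(\mu)$.

Consider $\operatorname{Var}(Z-\lambda X)$ as a function of $t$, of $y$, of $\lambda\in[1/C,C]$, and of the law of $X$ on $[0,C]$. It is bounded. For $y$ in a compact interval, it is uniformly continuous and bounded away from zero by (R). Hence $(f_i)$ is admissible and $\sigma^2$ is of order $n$. At least half the coordinates of a feasible $\mathbf y$ are at most $2K_B/n$, so $F(\mathbf y)$ is of order $n$ uniformly. The same holds for $(g_i)$ and $G$.

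By symmetry it remains to prove (2). Fix any sequence of feasible allocations $\mathbf y$; proving (2) along every such sequence proves it uniformly. Lemma 1 applies to all the games in Algorithm 1.

**Step 1: expected margins.** Let $\tilde\nu$ be $B$'s equilibrium profile in line 1. The equilibrium inequalities give
$$U(\tilde\mu,\mathbf y)-\frac{\varphi(\mathbf y)}{\sqrt n}\ \ge\ U(\tilde\mu,\tilde\nu)-\frac{\varphi(\tilde\nu)}{\sqrt n}\ \ge\ U(\mu,\tilde\nu)-\frac{\varphi(\tilde\nu)}{\sqrt n}\ \ge\ m-\frac{\varphi(\tilde\nu)}{\sqrt n}.$$
Lemma 1(iii) and admissibility give $\varphi(\tilde\nu)=\varphi(\nu)+o(n)$. Therefore
$$U(\tilde\mu,\mathbf y)\ge m+\frac{\varphi(\mathbf y)-\varphi(\nu)}{\sqrt n}-o(\sqrt n).\tag{5}$$

Let $\nu^\pm$ and $\lambda^\pm$ be $B$'s profile and $A$'s price in line 2. At price $\lambda^\pm$, the profile $\mu^\pm$ does at least as well against $\nu^\pm$ as $\mu$ does. Hence
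$$U(\mu^\pm,\mathbf y)\ge U(\mu^\pm,\nu^\pm)\ge U(\mu,\nu^\pm)\pm\lambda^\pm n^{7/8}\ge m\pm\lambda^\pm n^{7/8}.\tag{6}$$
By Lemma 1(iii), $\lambda^\pm-\lambda\to0$.

**Step 2: the budget.** We have $\mathbb E\Delta=0$ and $\operatorname{Var}\Delta\le C^2n$. So $\Delta=O_P(\sqrt n)$ and $s=O_P(n^{-3/8})$, and we may restrict attention to the event $|\Delta|<n^{7/8}$.

Given the initial draws, total effort after line 4 has mean
$$(1-s)(K_A-\Delta)+sK_A+\Delta=K_A+s\Delta$$
and variance at most $C^2sn$. It therefore differs from $K_A$ by $O_P(n^{5/16})$. Every effort removed in line 5 exceeds $K_A/n$, so that line changes only $O_P(n^{5/16})$ states.

**Step 3: the margin.** Generate margins $\tilde Z_i$ at the initial efforts $(\tilde X_i,y_i)$, and generate a fresh margin whenever an effort is changed. The algorithm does not look at these margins, so the final margins have the correct law. Put
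$$W=\sum_i\tilde Z_i,\qquad S=W+\lambda\Delta-m=\sum_i(\tilde Z_i-\lambda\tilde X_i)+\lambda K_A-m .$$

Let $\pm$ be the sign used in line 4. Given all the $\tilde X_i$ and $\tilde Z_i$, the total margin after line 4 has variance at most $4sn$. By (6), its conditional mean is
$$(1-s)W+sU(\mu^\pm,\mathbf y)\ \ge\ (1-s)W+sm+\lambda^\pm\Delta\ =\ m+(1-s)S+(\lambda^\pm-\lambda+s\lambda)\Delta .$$
The last term is $o_P(\sqrt n)$, and so is the effect of line 5. The final margin is thus at least $m+(1-s)S-o_P(\sqrt n)$. Since $m-q=O(\sqrt n)$, it follows that for every $\varepsilon>0$,
$$\mathbb P(\text{final margin}>q)\ge\mathbb P(S>q-m+\varepsilon\sqrt n)-o(1).\tag{7}$$

**Step 4: normal approximation.** Up to a constant, $S$ is a sum of independent, uniformly bounded variables, and $\mathbb ES=U(\tilde\mu,\mathbf y)-m$.

Its variance is $F(\mathbf y)+o(n)$. Indeed, for any $M$, at most $K_B/M$ states have $y_i>M$. In the other states, uniform continuity and Lemma 1(iii) let us replace $\tilde\mu_i$ by $\mu_i$ at total cost $o(n)$. Now let $M\to\infty$.

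Since $F(\mathbf y)$ is of order $n$, the Berry–Esseen theorem gives
$$\mathbb P(S>q-m+\varepsilon\sqrt n)=\Phi\left(\frac{U(\tilde\mu,\mathbf y)-q-\varepsilon\sqrt n}{\sqrt{F(\mathbf y)}}\right)+o(1).$$
Combine this with (5) and (7), and let $\varepsilon\downarrow0$. ∎

## Appendix C. Proof of Theorem 1

It suffices to treat subsequences on which $z$ has a constant sign and a limit in $[-\infty,\infty]$. The assumptions are symmetric in the candidates, so take $z\ge0$. Suppose first that $z$ is bounded.

**The favorite.** Apply (2) with $\varphi_i=z\sqrt n\,f_i/(2\sigma)$, and put $\rho=F(\mathbf y)/\sigma^2$. The argument of $\Phi$ is
$$\frac{z\sigma+z(F(\mathbf y)-\sigma^2)/(2\sigma)}{\sqrt{F(\mathbf y)}}=z\,\frac{1+\rho}{2\sqrt\rho}\ \ge\ z .$$

**The underdog.** Apply (3) with $\varphi_i=\pm L\sqrt n\,g_i/\sigma$, each sign having probability $1/2$. Now put $\rho=G(\mathbf x)/\sigma^2$, which lies in a fixed compact subset of $(0,\infty)$. Up to $o(1)$, candidate $A$ wins with probability at most
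$$\Lambda_L(\rho)=\frac12\Phi\Big(\frac{z+L(\rho-1)}{\sqrt\rho}\Big)+\frac12\Phi\Big(\frac{z-L(\rho-1)}{\sqrt\rho}\Big).$$
For $a\ge0$, the function $e\mapsto\Phi(a+e)+\Phi(a-e)$ is nonincreasing on $e\ge0$. This gives the first of the two bounds
$$\Lambda_L(\rho)\le\Phi(z/\sqrt\rho),\qquad\Lambda_L(\rho)\le\frac12+\frac12\Phi\Big(\frac{z-L|\rho-1|}{\sqrt\rho}\Big),$$
and the second follows from $\Phi\le1$. Given a small $\varepsilon>0$, we can therefore fix $L$ so that
$$\Lambda_L(\rho)\le\begin{cases}\Phi(z)+O(\varepsilon),&|\rho-1|<\varepsilon,\\[2pt] \tfrac12+\varepsilon,&|\rho-1|\ge\varepsilon.\end{cases}\tag{8}$$
Since $\Phi(z)\ge1/2$ and $\varepsilon$ is arbitrary, $B$ can hold $A$ to $\Phi(z)+o(1)$.

If $z\to\infty$, the claim for $B$ is trivial. For any fixed $M>0$, let $A$ use her strategy for the larger quota $m-M\sigma$. She wins with probability at least $\Phi(M)-o(1)$, and $M$ is arbitrary. ∎

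## Appendix D. Proof of Theorem 2

By symmetry, let $z\to z_\infty\in(0,\infty)$.

**The underdog.** Let $\hat{\mathbf Y}$ be $B$'s random allocation. Choose 1-Lipschitz functions $\psi_i$ with $|\psi_i|\le1$ and $\int\psi_i\,d(\hat\nu_i-\nu_i)\ge d(\hat\nu_i,\nu_i)-1/n$. Put
$$H=\frac{\psi(\hat{\mathbf Y})-\psi(\nu)}{n}\in[-2,2],\qquad\rho=\frac{F(\hat{\mathbf Y})}{\sigma^2}.$$
It suffices to prove $\limsup\mathbb EH\le0$.

For fixed $\theta\ge0$, apply (2) with $\varphi_i=z\sqrt n\,f_i/(2\sigma)+\theta\sigma\psi_i/\sqrt n$. Since $B$'s strategy is asymptotically optimal,
$$\mathbb E\,\Phi\Big(\frac{z(1+\rho)/2+\theta H}{\sqrt\rho}\Big)\le\Phi(z)+o(1).$$
Taking $\theta=0$ shows that $\rho\to1$ in probability, because $(1+\rho)/(2\sqrt\rho)>1$ for $\rho\ne1$. Hence $\mathbb E\Phi(z+\theta H)\le\Phi(z)+o(1)$ for each $\theta>0$. Taylor's formula gives
$$\Phi(z+\theta H)\ge\Phi(z)+\theta\Phi'(z)H-\theta^2 ,$$
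so $\limsup\mathbb EH\le\theta/\Phi'(z_\infty)$. Let $\theta\downarrow0$.

**The favorite.** Let $\hat{\mathbf X}$ be $A$'s random allocation, and put $\rho=G(\hat{\mathbf X})/\sigma^2$. Playing it against the coin strategy gives $\mathbb E\Lambda_L(\rho)\ge\Phi(z)-o(1)$. By (8), for $0<\varepsilon\le\varepsilon_0$,
$$\big(\Phi(z)-\tfrac12\big)\,\mathbb P(|\rho-1|\ge\varepsilon_0)\le O(\varepsilon)+o(1).$$
Thus $\rho\to1$ in probability. Define $\psi_i$ and $H$ as above, using $\hat\mu_i$, $\mu_i$ and $\hat{\mathbf X}$. Then (3) with $\varphi_i=\theta\sigma\psi_i/\sqrt n$ gives $\mathbb E\Phi(z-\theta H)\ge\Phi(z)-o(1)$. Taylor's formula again yields $\limsup\mathbb EH\le0$.

**Pure equilibria.** Let $\delta_x$ denote the point mass at $x$. Since $X_i\in[0,C]$,
$$\operatorname{Var}X_i=O\big(\mathbb E\min\{1,|X_i-x|\}\big)=O\big(d(\mu_i,\delta_x)\big)$$
uniformly in $x$, and likewise for $Y_i$. Pure equilibria along a subsequence would therefore force the average variances to zero along it. ∎

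## Appendix E. Proof of Proposition 2

Every $\pi$ is a weak limit of empirical distributions, so saddle points exist by Lemma 1(ii). Write $\Psi_D$ for the function at budget level $D$. Let $(\lambda,\eta)$ and $(\lambda',\eta')$ be saddle points at levels $D<D'$. Then
$$\Psi_D(\lambda,\eta')\le\Psi_D(\lambda',\eta),\qquad\Psi_{D'}(\lambda',\eta)\le\Psi_{D'}(\lambda,\eta').$$
When we add these inequalities, the integrals cancel and leave $\kappa\lambda+\eta\ge\kappa\lambda'+\eta'$.

For each $D$, consider the interval spanned by the values of $\kappa\lambda+\eta$ at saddle points. These intervals have disjoint interiors, so all but countably many are single points. The saddle points at a given $D$ form a product set. If $\kappa\lambda+\eta$ is constant on that set, both factors are singletons. ∎

## Appendix F. Proof of Theorem 3

Let $\xi_a$ denote a Gamma variable with shape $a$ and scale one, and let $I_a$ be its distribution function. For independent variables put
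$$p(a,b)=\mathbb P(\xi_a>\xi_b)=\mathbb E\,I_b(\xi_a)=1-p(b,a).$$
Use the variables $a=k(\alpha+x)\ge a_0:=k\alpha$ and $b=k(\beta+y)\ge b_0:=k\beta$. By the Gamma representation of the Dirichlet law, $u_t=w(2p(a,b)-1)$. Up to a positive affine transformation, the priced contest has payoff
$$p(a,b)-\lambda'a+\eta'b,\qquad\lambda'=\frac{\lambda}{2wk},\quad\eta'=\frac{\eta}{2wk}.$$

The sum $\sum_{j\ge1}I_j(s)$ is the expected number of arrivals of a unit Poisson process by time $s$, which is $s$. Hence
$$\sum_{j\ge1}p(a,j)=a .\tag{9}$$
This lets us treat the linear cost as part of the kernel.

We use the **Descartes–Laguerre rule of signs** (Pólya and Szegő 1976, Part V; Karlin 1968). Suppose that a nonzero signed measure $\varrho$ on $\mathbb R$ is discrete or has a continuous density, and changes sign at most $N$ times. Then $\int e^{\tau v}d\varrho(v)$ has at most $N$ zeros, counted with multiplicity, on any open interval of $\tau$ where it converges absolutely.

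**Lemma 2.** *Let $H(a)=e_0+\sum_{b>0}e_b\,p(a,b)$. Suppose that the coefficients $(e_b)_{b>0}$ are bounded, not all zero, and supported on the positive integers and finitely many other points. If they change sign at most $N$ times, then $H$ has at most $N+1$ zeros in $(0,\infty)$, counted with multiplicity. If they are finitely supported and sum to zero, the bound improves to $2\lfloor(N+1)/2\rfloor$.*

*Proof.* Put $\chi(s)=e_0+\sum_{b>0}e_bI_b(s)$, which grows at most linearly. Then
$$\Gamma(a)H(a)=\int_0^\infty s^{a-1}e^{-s}\chi(s)\,ds,\qquad se^s\chi'(s)=\sum_{b>0}\frac{e_b}{\Gamma(b)}s^b .$$
By the rule of signs with $\tau=\ln s$, the derivative $\chi'$ has at most $N$ zeros. So $(0,\infty)$ splits into at most $N+1$ intervals on which $\chi$ is strictly monotone, and $\chi$ changes sign at most $N+1$ times. A second application, with $v=\ln s$, bounds the number of zeros of $H$ by the number of sign changes of $\chi$.

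For the last claim, note that $\chi(0+)=\chi(\infty)=e_0$. If $e_0\ne0$, the number of sign changes is even. If $e_0=0$, the first and last intervals contain no zero, so there are at most $N-1$ sign changes. ∎

**Lemma 3.** *For fixed $b>0$, we have $\partial_ap>0$, and $Q(a)=-\partial_bp(a,b)/\partial_ap(a,b)$ is positive and strictly increasing.*

*Proof.* Let $V\sim\mathrm{Beta}(a,b)$ have distribution function $J_a$, so that $p=\mathbb P(V>1/2)$. For $0<\tau<1$ put
$$\zeta_a(\tau)=\operatorname{Cov}\big(\mathbf 1_{V>1/2},\mathbf 1_{V>\tau}\big)=J_a\big(\min\{\tau,\tfrac12\}\big)\Big(1-J_a\big(\max\{\tau,\tfrac12\}\big)\Big).$$
Differentiating the Beta density and using Hoeffding's covariance identity gives
$$\partial_ap=\operatorname{Cov}(\mathbf 1_{V>1/2},\ln V)=\int_0^1\frac{\zeta_a(\tau)}{\tau}\,d\tau,$$
$$-\partial_bp=\operatorname{Cov}(\mathbf 1_{V>1/2},-\ln(1-V))=\int_0^1\frac{\zeta_a(\tau)}{1-\tau}\,d\tau .$$
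Thus $Q(a)$ is the mean of the increasing function $\tau/(1-\tau)$ under the density proportional to $\zeta_a(\tau)/\tau$.

For $a'>a$, the ratio of the Beta densities is strictly increasing. So are $J_{a'}/J_a$ and $(1-J_{a'})/(1-J_a)$, and therefore so is $\zeta_{a'}/\zeta_a$. This likelihood-ratio ordering gives $Q(a')>Q(a)$. ∎

We now prove the theorem.

**Finite support.** Against any optimal $\nu$, the function $p(a,\nu)-\lambda'a$ is analytic on $(0,\infty)$ and tends to $-\infty$. It has finitely many maximizers on $[a_0,\infty)$, and every optimal strategy of $A$ is supported on them. The same holds for $B$.

**Counting best replies.** Let $\nu$ be any optimal strategy of $B$, with $r$ atoms. Let $\mathcal X$ be the set of $A$'s pure best replies to $\nu$, and put $\ell=|\mathcal X|$.

By (9), the function $p(a,\nu)-\lambda'a$ minus its maximum on $[a_0,\infty)$ has the form in Lemma 2. At most $r$ of the coefficients $(e_b)_{b>0}$ are positive, so we may take $N=2r$. Every point of $\mathcal X$ is a zero, and every such point other than $a_0$ is at least a double zero. Hence $2\ell-1\le2r+1$, and $2\ell\le2r+1$ if $a_0\notin\mathcal X$. That is,
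$$\ell\le r+1,\quad\text{with equality only if }a_0\in\mathcal X.\tag{10}$$

**Two optimal strategies.** Suppose that $\mu\ne\mu'$ are both optimal for $A$. Their difference $e=\mu'-\mu$ is supported on $\mathcal X$, has total mass zero, and changes sign at most $\ell-1$ times.

Each atom of $\nu$ minimizes both $p(\mu,b)+\eta'b$ and $p(\mu',b)+\eta'b$ on $[b_0,\infty)$. Therefore the function
$$b\ \mapsto\ p(\mu',b)-p(\mu,b)=-\sum_{a\in\mathcal X}e_a\,p(b,a)\tag{11}$$
takes the same value at all these atoms, and its derivative vanishes at those above $b_0$. Subtract that value and apply the last part of Lemma 2. This gives $2r-1\le2\lfloor\ell/2\rfloor$, hence $2r\le\ell$. With (10), we obtain $r=1$ and $\mathcal X=\{a_0,a_1\}$ for some $a_1>a_0$.

Let $b$ be the atom of $\nu$. The first-order conditions for $A$ are $\partial_ap(a_0,b)\le\lambda'=\partial_ap(a_1,b)$. By Lemma 3,
$$-\partial_bp(a_1,b)=Q(a_1)\lambda'>Q(a_0)\,\partial_ap(a_0,b)=-\partial_bp(a_0,b).$$
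So the derivative of (11) does not vanish at $b$, which forces $b=b_0$. Since $\nu$ was an arbitrary optimal strategy, zero effort is $B$'s only one. Exchanging the candidates completes the proof. ∎

## Appendix G. Proof of Theorem 4

Fix the prices and all coordinates of the type except $\alpha$. The function $h(a)=p(a,b_0)-\lambda'a$ is analytic and nonconstant on $(0,\infty)$, and it does not depend on $\alpha$. It has countably many critical values, and takes each of them at countably many points.

If $A$ has several optimal strategies, Theorem 3 shows that $h(k\alpha)=h(a_1)$ for an interior maximizer $a_1$. Then $h(k\alpha)$ is a critical value, which can happen for only countably many $\alpha$. The conditional law of $\alpha$ is atomless, so these types have $\pi$-measure zero. The same argument applies to $B$ and $\beta$.

Thus (N2) holds at every pair of prices, and Proposition 2 gives (N1) outside a countable set. Equilibria of the election exist because its payoff is continuous on compact strategy sets. The formula follows from Theorem 1 and $\operatorname{Var}Z_i=4w_i^2p_i(1-p_i)$. Finite support follows from Theorem 3. ∎

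## Appendix H. Proof of Theorem 5

Take $D$ outside the countable sets given by Proposition 2, with $\kappa=1$, for the two systems. By symmetry, $\Psi(\lambda,\eta)=-\Psi(\eta,\lambda)$, so the unique saddle point has $\lambda^*=\eta^*$. At equal prices, both candidates have the same set of optimal strategies in each priced contest. Under EC, Theorem 3 then rules out multiplicity. Under MS, uniqueness was shown in Section 4. The data are therefore nondegenerate, and $v_n=\Phi(m/\sigma)+o(1)$.

Compare the given instance with the EM game in which both budgets are $nD$. That game has value zero and a symmetric equilibrium $(\mu^\circ,\mu^\circ)$ with a common price $\lambda^\circ$. Let $\sigma_\circ^2$ be its variance (1). Lemma 1 gives $\lambda,\lambda^\circ\to\lambda^*$ and $\sigma^2=\sigma_\circ^2+o(n)$. The argument for (6), applied in both directions, gives
$$\lambda D\delta\sqrt n\le m\le\lambda^\circ D\delta\sqrt n .\tag{12}$$

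**(i)** In this part, $X_i,Y_i,Z_i$ refer to the symmetric equilibrium. Each priced contest has value zero, so comparison with zero effort gives $-w_i+\lambda^\circ\mathbb EY_i\le0$. Summing gives $\lambda^\circ nD\le\sum_iw_i$. By (12) and the Cauchy–Schwarz inequality,
$$m\le\frac{\delta}{\sqrt n}\sum_iw_i\le\delta\Big(\sum_iw_i^2\Big)^{1/2}.$$

Write $Z_i=w_i\,\mathrm{sign}(\xi-\xi')$, where $\xi$ and $\xi'$ are the candidates' Gamma variables at their random efforts. The pairs $(X_i,\xi)$ and $(Y_i,\xi')$ are independent and identically distributed, and $\xi$ has a continuous law. Hence $\operatorname{Var}Z_i=w_i^2$, and $\mathbb E[Z_i\mid X_i,\xi]$ is uniform on $[-w_i,w_i]$. Since $\mathbb E[Z_i\mid X_i]$ equals $\lambda^\circ X_i$ plus a constant,
$$(\lambda^\circ)^2\operatorname{Var}X_i=\operatorname{Var}\mathbb E[Z_i\mid X_i]\le\operatorname{Var}\mathbb E[Z_i\mid X_i,\xi]=\frac{w_i^2}{3}.$$
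The same bound holds for $Y_i$, so $\sigma_\circ^2\ge\frac13\sum_iw_i^2$. Therefore $m/\sigma\le\sqrt3\,\delta+o(1)$.

**(ii)** Let $\underline\alpha>0$ be the least value of $\alpha$ on $T$. By (4), $\sigma^2\le n/(2k\underline\alpha)$. With (12), this gives
$$m/\sigma\ge\lambda^*D\sqrt{2\underline\alpha}\;\delta\sqrt k-o(1).$$
Under MS, the function $\Psi$ does not depend on $k$ or $\delta$, and so neither does $\lambda^*$. ∎
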